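\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\hS}{\widehat\Sigma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}

\title{The Sample Complexity of Replicable Linear Span\\ at Finite Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noivirt, Sorrell and Tsfadia [2026] gave a replicable algorithm that finds a subspace covering most of a distribution of vectors, over any field, and used it to learn parities. Over the reals, this guarantee relies on exact linear dependencies in the data. We ask how far it extends to data of finite precision. The points lie within distance $2^{-b}$ of an unknown subspace of $\R^d$, and the goal is a subspace of no larger dimension that passes near all but an $\eps$ fraction of them.

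We prove that every $\rho$-replicable algorithm needs $\Omega(d^3/(b^3\eps\rho^2))$ samples, even if ``near'' means within distance $0.001$. We also give an algorithm for arbitrary distributions that matches this bound up to logarithmic factors, for every $b$ from logarithmic up to $d^{1/5}$. The cost is therefore essentially cubic under any inverse-polynomial noise, and it drops by a polynomial factor exactly when the data has $d^{\Omega(1)}$ bits of precision. The lower bound uses a Hardy inequality on the cone of positive definite matrices. The algorithm, which is not computationally efficient, is built on a stable process that repeatedly halves the weights of influential points.
\end{abstract}

\section{Introduction}

Replicability asks that two executions of an algorithm, on independent samples and with shared coins, return the same output~\cite{ILPS,GKM}. It is statistically equivalent to differential privacy up to polynomial factors~\cite{GKM,BGH,KKMV}, and recent work has aimed at its exact cost. For Euclidean mean estimation~\cite{HIKLY}, realizable learning~\cite{Zha} and rank-one PCA~\cite{FLT}, the resulting lower bounds are quadratic in the dimension.

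Noivirt, Sorrell and Tsfadia~\cite{NST} recently gave the first efficient replicable learner for parities over arbitrary distributions. It rests on a replicable \emph{linear span} algorithm, built from the stable partition of~\cite{KMMST}. Given $O(d^6\log(1/\rho)/(\rho^2\eps^2))$ vectors in $\mathbb F^d$, that algorithm returns a subspace of their span containing a $1-\eps$ fraction of them. The field is arbitrary, so the result applies to real data. However, an arbitrarily small generic perturbation of real data leaves $\R^d$ as the only valid answer.

Without replicability this is a minor issue. If the data is accurate to logarithmically many bits, a singular value decomposition of $\widetilde O(d/\eps)$ samples finds a suitable subspace. One might expect that replicable algorithms, too, gain nothing from precision beyond logarithmically many bits. In this work, we show that this is false. Over a polynomially long range, their sample complexity is inversely proportional to the \emph{cube} of the number of bits, up to logarithmic factors.

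\subsection{Our Results}

A distribution $\cD$ on the unit ball of $\R^d$ is \emph{$b$-close} to a subspace $U$ if $\dist(x,U)\le2^{-b}$ almost surely. A \emph{$(b,\alpha,\eps)$-span algorithm} receives i.i.d.\ samples from $\cD$. Whenever $\cD$ is $b$-close to $U$, it must output, with probability at least $0.9$, a subspace $V$ with two properties:
\begin{enumerate}
\item \textbf{Dimension:} $\dim V\le\dim U$.
\item \textbf{Coverage:} $\Pr_{x\sim\cD}[\dist(x,V)>\alpha]\le\eps$.
\end{enumerate}
We assume no spectral gap, and the data need not be well spread inside $U$. The algorithm of~\cite{NST} handles the case $b=\infty$. Our main result limits every extension of it to finite $b$, regardless of running time.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $d$ be sufficiently large, $\log d\le b\le\sqrt d$, $\alpha\le10^{-3}$ and $\eps,\rho\in[2^{-d},10^{-2}]$. Every $\rho$-replicable $(b,\alpha,\eps)$-span algorithm uses
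\[
\Omega\left(\frac{d^3}{b^3\,\eps\,\rho^2}\right)
\]
samples, even if it is told $\dim U$.
\end{theorem}

All four exponents are optimal.

\begin{theorem}[Matching Upper Bound]\label{thm:upper}
There is a constant $C_0$ such that the following holds. Let $\alpha,\eps,\rho\in(0,1/2)$ and $L=\lceil3\log(d/(\alpha\eps\rho))\rceil$, and suppose $C_0L\le b\le d^{1/5}$. There is a $\rho$-replicable $(b,\alpha,\eps)$-span algorithm that uses
\[
O\left(\frac{d^3L^{10}}{b^3\,\eps\,\rho^2}\right)
\]
samples. When it succeeds, every unit vector of $V$ also lies within distance $\alpha$ of $U$.
\end{theorem}

The last guarantee is the finite-precision counterpart of containment in the span. Since the task only becomes easier as $b$ grows, the two theorems give the following dichotomy.

\begin{corollary}
Fix $\alpha,\eps,\rho\in(0,10^{-3}]$. The sample complexity of replicable linear span is at least $d^{3-o(1)}$ if $b=d^{o(1)}$, and at most $d^{3-\Omega(1)}$ if $b=d^{\Omega(1)}$.
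\end{corollary}

We leave two questions open. First, our algorithm uses correlated sampling, and we do not give a polynomial-time implementation. Second, the bounds do not match for $b>d^{1/5}$, where our upper bound stays at $\widetilde O(d^{12/5}/(\eps\rho^2))$.

\subsection{Paper Structure}
Section~\ref{sec:overview} outlines both proofs, Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} collects standard tools. Section~\ref{sec:lower} derives the lower bound from three lemmas, which are proved in Appendix~\ref{app:lower}. Section~\ref{sec:upper} presents the algorithm, which is analyzed in Appendices~\ref{app:insens} and~\ref{app:upper}.

\section{Technical Overview}\label{sec:overview}

In this informal overview, $\alpha,\eps,\rho$ are small constants and logarithms are ignored.

\paragraph{Lower Bound (Theorem~\ref{thm:lower})}
The hard inputs are Gaussians with an unknown covariance $\Sigma$. Once its coins are fixed, a replicable algorithm with $m$ samples cuts the space of covariances into cells, one for each output. We smooth the cells into a partition of unity whose squared gradient is $O(m)$.

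The difficulty is the choice of a prior. Half of the eigenvalues of $\Sigma$ must be tiny, but a large spectral gap would reveal a stable subspace. We therefore define the prior implicitly. It is the square of a near-minimizer of an energy with two terms: the squared gradient in the Fisher metric, and a potential that penalizes $\tr\Sigma$ and rewards $\log\det\Sigma$. A Hardy inequality shows that the gradient term makes the log-eigenvalues repel each other. If the potential has strength $\mu\approx d^2/b^3$, the repulsion spreads them over more than $b$ scales, as the promise requires.

A correct output identifies $d/2$ directions of small variance. Stretching these directions raises $\log\det\Sigma$ by $\Omega(d)$ and barely changes the trace. Stretching is an isometry of the Fisher metric, so on each cell it lowers the energy by $\Omega(\mu d)$. The energy was nearly minimal to begin with. Cutting the prior into cells must therefore have cost $\Omega(\mu d)$, which gives $m=\Omega(d^3/b^3)$.

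\paragraph{Upper Bound (Theorem~\ref{thm:upper})}
It suffices to find a procedure on $N\approx(d/b)^{3/2}$ points whose output distribution is insensitive to any one point. Subsampling and correlated sampling then give replicability with $N^2$ samples.

The second moment matrix has about $d/b$ eigenvalues in a typical window of scales. We cut the spectrum inside such a window and add Gaussian noise concentrated on its directions. This hides any point whose influence on the window is below $\sqrt{b/d}$. If the influence is shared evenly, each point has influence $(d/b)/N$, which is small enough.

For arbitrary data, a few points may carry the window. Deleting them can pull new eigenvalues into it, and the resulting cascade is only bounded by $d\sqrt{d/b}$ deletions. We instead \emph{halve the weights} of influential points. A point remains covered after $b/2$ halvings, which saves the required factor of $b$.

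The halving process must itself be insensitive, although it runs for many rounds. The key observation is that when $x_k$ affects the decision to halve $x_i$, that halving raises the leverage of $x_k$ by a corresponding amount. Leverages stay bounded, and $x_k$ is halved only $O(b)$ times. Its total effect on all the other decisions is therefore small.

\section{Related Work}\label{sec:related}

The closest works are~\cite{NST} and the private span algorithm of~\cite{KMMST}, both for exact data. Moran and Yan~\cite{MY} treat exact span selection in their work on nearly linear private learning. Zhang~\cite{Zha} proves an $\Omega(d^2/(\eps\rho^2))$ lower bound for replicably learning any class of VC dimension $d$, which includes parities.

Approximate subspaces have been studied under differential privacy. The lower bound of~\cite{DTTZ} for PCA makes no low-rank promise. Singhal and Steinke~\cite{SS} and Tsfadia~\cite{Tsf} give algorithms that assume a multiplicative spectral gap. The lower bounds of~\cite{Tsf} scale linearly with the ratio across the gap, so they vanish once that ratio is a small enough inverse polynomial. Theorem~\ref{thm:lower} decays only with the logarithm of the noise. Feldman, Lyu and Talwar~\cite{FLT} prove a quadratic lower bound for replicable rank-one PCA in the spiked model.

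Our proofs borrow several ideas. The view of a replicable algorithm as a partition with small boundary is from~\cite{HIKLY}. We use the IMS localization formula~\cite{Sim} and the classical radial form of the Laplacian for complex groups~\cite{Hel}. Our Hardy inequality is an analogue of one for hyperbolic space~\cite{BGG}. On the algorithmic side, leverage filtering was used for privacy in~\cite{BHS,KDH}. Hiding a point from the weights of the other points follows joint differential privacy~\cite{KPRU}, and paying only for steps that make progress is in the spirit of private set cover~\cite{GLMRT}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
Logarithms are natural unless a base is shown, and $b$ is an integer. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $\Pi_V$ for the orthogonal projection onto $V$ and $\delta_0$ for the point mass at $0$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\Sigma+r$ means $\Sigma+rI$. Algorithms are measurable in their input and coins. Other symbols are local to the lower bound or to the upper bound.

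\subsection{Replicability}
\begin{definition}[\cite{ILPS}]
An algorithm $\cA$ is $\rho$-replicable if, for every distribution $\cD$ on its domain, $\Pr[\cA(S_1;\omega)\ne\cA(S_2;\omega)]\le\rho$. Here $S_1,S_2\sim\cD^m$ and the coins $\omega$ are independent.
\end{definition}

\subsection{Main Tools}

\subsubsection{Gaussian Matrices}\label{sec:gauss}
Let $G,G'$ be independent $n\times k$ matrices of standard complex Gaussians, with $k\ge Cn$.
\begin{itemize}
\item[(G1)] With probability at least $1-2e^{-ck}$, we have $I/2\preceq GG^*/k\preceq2I$~\cite{Ver}. Also $\E\tr(GG^*)^{-1}=n/(k-n)\le1$. By Cauchy--Schwarz on the failure event, $\E[1/s_{\min}(G)]\le C/\sqrt k$.
\item[(G2)] If $f$ is $C^1$ on the full-rank matrices, then $\E|f(G)-f(G')|\le2\,\E\|\nabla f(G)\|_F$~\cite{Pis}. This follows by integrating along $G\cos s+G'\sin s$, which almost surely has full rank for all $s$.
\end{itemize}
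We also use that a $d\times d$ standard real Gaussian matrix has norm at most $3\sqrt d$, except with probability $e^{-d/2}$~\cite{Ver}.

\subsubsection{Correlated Sampling}
A measurable family of densities on a Euclidean space can be sampled with shared coins so that the samples from any two densities $\nu,\nu'$ differ with probability at most $2\,\mathrm{TV}(\nu,\nu')$~\cite{AS,KKMV}. The next lemma is a standard consequence; see~\cite{NST,Zha} for similar arguments.

\begin{lemma}\label{lem:cs}
Let $\nu_S$ be a density for each sequence $S$ of $m$ vectors, and let $S^i$ be $S$ with its $i$-th vector replaced by $0$. Suppose $\sum_i\|\sqrt{\nu_S}-\sqrt{\nu_{S^i}}\|_2^2\le\gamma$ for all $S$. Then some $3\sqrt\gamma$-replicable algorithm has output density $\nu_S$ on each input $S$.
\end{lemma}
\begin{proof}
The Efron--Stein inequality~\cite[Theorem 3.1]{BLM}, applied at each $y$, gives $\int\mathrm{Var}_S\sqrt{\nu_S(y)}\,dy\le\gamma$. Hence $\E\,\mathrm{TV}(\nu_{S_1},\nu_{S_2})\le\E\|\sqrt{\nu_{S_1}}-\sqrt{\nu_{S_2}}\|_2\le\sqrt{2\gamma}$. Apply correlated sampling.
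\end{proof}

\section{Limits on Replicable Linear Span}\label{sec:lower}

We may assume $4\mid d$, by padding inputs with zeros and projecting the output. Put $n=d/2$ and identify $\R^d$ with $\C^n$.

Let $\cP$ be the cone of positive definite Hermitian $n\times n$ matrices. Gradients on $\cP$ refer to the metric $\|H\|_\Sigma=\|\Sigma^{-1/2}H\Sigma^{-1/2}\|_F$, and integrals refer to the measure $(\det\Sigma)^{-n}d\Sigma$. Both are invariant under $\Sigma\mapsto g\Sigma g^*$ for invertible $g$.

Let $\cN_\Sigma$ be the law of $\Sigma^{1/2}z$ for a standard complex Gaussian vector $z$. Set
\[
q=100\eps,\qquad \cD_\Sigma=(1-q)\delta_0+q\,\cN_\Sigma,\qquad \eta=10^{-4},\qquad R=2b\log2+\log(20n)\le3b .
\]
For a real subspace $V$, let $\err(V,\Sigma)=\E_{x\sim\cN_\Sigma}\dist(x,V)^2$. This is linear and monotone in $\Sigma$. Call $\Sigma$ \emph{admissible} if $\tr\Sigma\le1$ and its $n/2$ smallest eigenvalues are at most $e^{-R}$.

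Suppose that an algorithm as in Theorem~\ref{thm:lower} uses $m$ samples. We may assume $m\le d^38^d$, since otherwise the bound holds.

\begin{lemma}[Gaussian Instances]\label{lem:red}
There is a $\rho$-replicable algorithm $\cA$ with the following property. For every admissible $\Sigma$, given $m$ samples from $\cD_\Sigma$, with probability at least $0.8$ it outputs a subspace $V$ with $\dim_\R V\le n$ and $\err(V,\Sigma)\le\eta$.
\end{lemma}

For $\mu>0$ and compactly supported $C^1$ functions $f\colon\cP\to\R$, define
\[
W(\Sigma)=\mu\,(16n\tr\Sigma-\log\det\Sigma),\qquad
\cE(f)=\int|\nabla f|^2+Wf^2,\qquad
E_0=\inf_{\int f^2=1}\cE(f).
\]
Note that $W\ge0$. Fix $\phi$ with $\int\phi^2=1$ and $\cE(\phi)\le E_0+1$. Our prior is the density $\phi^2$, and we write $\E_\phi$ for expectation under it.

\begin{lemma}[The Prior Satisfies the Promise]\label{lem:prior}
For a suitable $\mu=\Theta(n^2/R^3)$, the matrix $2\Sigma$ is admissible with probability at least $1/2$ under the prior.
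\end{lemma}

\begin{lemma}[Partition of Unity]\label{lem:part}
There are $C^1$ functions $u_\bot$ and $u_V$ on $\cP$, indexed by real subspaces of dimension at most $n$, with only finitely many nonzero on each compact set, such that:
\begin{enumerate}
\item $u_\bot^2+\sum_Vu_V^2=1$ and $|\nabla u_\bot|^2+\sum_V|\nabla u_V|^2\le C(n+q\rho^2m)$.
\item If $u_V(\Sigma)\ne0$, then $\err(V,\Sigma)\le8\eta$.
\item $\E_\phi\sum_Vu_V^2\ge1/4$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\iota$ be multiplication by $\sqrt{-1}$ on $\C^n$. For $\dim_\R V\le n$, put $Q_V=(\Pi_{V^\perp}+\iota^{-1}\Pi_{V^\perp}\iota)/2$. This map is symmetric and commutes with $\iota$, so it is a Hermitian matrix. It satisfies $0\preceq Q_V\preceq I$, and its complex trace is at least $n/2$. Since $\cN_\Sigma$ is invariant under $\iota$, we have $\err(V,\Sigma)=\tr(Q_V\Sigma)$.

Let $g_V=(I+Q_V)^{1/2}$ and $g_\bot=I$. Using $\log(1+s)\ge s\log2$ on $[0,1]$, wherever $u_V\ne0$ we get
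\begin{equation}\label{eq:gain}
W(\Sigma)-W(g_V\Sigma g_V^*)=\mu\big(\log\det(I+Q_V)-16n\err(V,\Sigma)\big)
\ge\mu n\Big(\frac{\log2}{2}-128\eta\Big)\ge\frac{\mu n}4 .
\end{equation}
By invariance of the metric and the measure, every $f$ and every invertible $g$ satisfy
\begin{equation}\label{eq:shift}
\int|\nabla f|^2+W(g\Sigma g^*)f^2\ \ge\ E_0\int f^2 .
\end{equation}
Apply this to $f=\phi u_a$ and $g=g_a$, and sum over all indices $a$, including $\bot$. Because $\sum_au_a^2=1$, the cross terms cancel:
$\sum_a|\nabla(\phi u_a)|^2=|\nabla\phi|^2+\phi^2\sum_a|\nabla u_a|^2$. Together with $E_0\ge\cE(\phi)-1$ and~\eqref{eq:gain}, this gives
\[
C(n+q\rho^2m)+1\ \ge\ \E_\phi\sum_Vu_V^2\,\big(W(\Sigma)-W(g_V\Sigma g_V^*)\big)\ \ge\ \frac{\mu n}{16}=\Omega\Big(\frac{d^3}{b^3}\Big).
\]
For $b\le\sqrt d$ the right side is $\Omega(d^{3/2})$, which dominates $Cn+1$. Hence $q\rho^2m=\Omega(d^3/b^3)$.
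\end{proof}

\section{A Matching Algorithm}\label{sec:upper}

Let $K$ be a large constant, and take $C_0$ large in terms of $K$. The hypothesis of Theorem~\ref{thm:upper} then forces $d$ to be large. Set
\begin{gather*}
\theta=\frac{b^{3/2}}{K\sqrt d\,L^4},\qquad \theta_j=2^{-j}\theta,\qquad J=\lceil\log_2b\rceil,\qquad N=\Big\lceil\frac{2000\,dL}{\theta}\Big\rceil,\\
\lambda=e^{-6L},\qquad \xi=\frac{\lambda}{(1-\lambda)^2},\qquad T=e^{12L},\qquad \kappa=(J+4)\log T=O(L^2).
\end{gather*}
Since $C_0L\le b\le d^{1/5}$, we have
\begin{equation}\label{eq:params}
\theta b\le\frac1{KL^4},\qquad N\le d^3\le e^L,\qquad \theta_J\ge\frac{\theta}{2b}\ge e^{-L},\qquad 2^{b/2}\ge e^{12L}.
\end{equation}

The algorithm maintains weights $w_i$ and a scale $r$. These determine
\begin{gather*}
y_i=\sqrt{w_i}\,x_i,\qquad \Sigma=\sum_iy_iy_i^\top,\qquad R_1=(\Sigma+\lambda r)^{-1},\qquad R_2=(\Sigma+r/\lambda)^{-1},\\
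\ell_i=y_i^\top R_1y_i,\qquad \psi_i=y_i^\top(R_1-R_2)y_i .
\end{gather*}
Here $\ell_i$ is the leverage of point $i$, and $\psi_i\in[0,\ell_i]$ is its influence on the window of scales $[\lambda r,r/\lambda]$.

\begin{algorithm}[H]
\caption{\texttt{SoftPeel}}
\begin{algorithmic}[1]
\REQUIRE $x_1,\dots,x_N$ in the unit ball of $\R^d$.
\ENSURE A matrix $Y\in\R^{d\times d}$.
\STATE Set $w_i\gets1$ for all $i$, and $r\gets2^b$.
\LOOP
\STATE If $r>2^{-b}$, this is a \emph{warm-up round} and its level is $j=0$. Otherwise draw a level $j\in\{0,\dots,J+1\}$ with $\Pr[j\ge a]=T^{-a}$ for $0\le a\le J+1$.
\STATE If $j=J+1$, leave the loop.
\STATE Compute $s_i=\max\{\ell_i/\theta,\ \psi_i/\theta_j\}$ and $z_i=\kappa\max\{-1,\min\{1,s_i-2\}\}$ for all $i$.
\STATE Halve each $w_i$ independently with probability $1/(1+e^{-z_i})$.
\STATE In a warm-up round, halve $r$.
\ENDLOOP
\STATE Let $M=r(\Sigma+r)^{-1}$ and $B=M-M^2$. Draw independent $d\times d$ standard real Gaussian matrices $G_1,G_2$.
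\RETURN $Y=M+\sqrt\xi\,G_1+B^{1/2}G_2B^{1/2}$.
\end{algorithmic}
\end{algorithm}

Let $V(Y)$ be the span of the right singular vectors of $Y$ with singular value below $1/2$.

\begin{lemma}[Insensitivity]\label{lem:insens}
Fix any input and any index $k$. Let $\nu$ be the density of $Y$, and let $\nu_0$ be its density when $x_k$ is replaced by $0$. Then $\nu=\nu'+\nu''$ for nonnegative functions with $\int(\nu')^2/\nu_0\le15$ and $\int\nu''\le\delta:=4bN/T$.
\end{lemma}

\begin{lemma}[Accuracy]\label{lem:acc}
Let $\cD$ be $b$-close to $U$, and draw the input i.i.d.\ from $\frac12\cD+\frac12\delta_0$. With probability at least $1-1/d$, the subspace $V=V(Y)$ satisfies $\|\Pi_V\Pi_{U^\perp}\|\le e^{-L}$ and $\Pr_{x\sim\cD}[\dist(x,V)>e^{-L}]\le1/4$.
\end{lemma}

Lemma~\ref{lem:insens} is proved in Appendix~\ref{app:insens}. Appendix~\ref{app:upper} proves Lemma~\ref{lem:acc} and deduces Theorem~\ref{thm:upper}.

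\appendix

\section{Proofs of Lemmas~\ref{lem:red}, \ref{lem:prior} and \ref{lem:part}}\label{app:lower}

\subsection{Proving Lemma~\ref{lem:red}}

Let $\cA$ replace each sample $x$ by $x/4$ if $\|x\|\le4$ and by $0$ otherwise, and then run the span algorithm. This preserves replicability.

Fix an admissible $\Sigma$. Let $U$ be the complex span of its top $n/2$ eigenvectors, so $\dim_\R U=n$. If $x=\Sigma^{1/2}z$ and $\|z\|^2\le20n$, then $\dist(x,U)^2\le20ne^{-R}=4^{-b}$.

Let $\cD'$ be the law of a processed sample, further replaced by $0$ when $\|z\|^2>20n$. Then $\cD'$ is $b$-close to $U$. We have $\Pr[\|z\|^2>20n]\le2^ne^{-10n}\le e^{-9n}$, and $me^{-9n}\le0.1$. So with probability at least $0.8$, the output $V$ has dimension at most $n$ and satisfies the coverage condition for $\cD'$.

For such a $V$, let $X=\dist(x,V)^2$ with $x\sim\cN_\Sigma$. This is a nonnegative Gaussian quadratic form, so $\E X^2\le3(\E X)^2$. The Paley--Zygmund inequality gives $\Pr[X\ge\E X/2]\ge1/12$, and Markov's inequality gives $\Pr[\|x\|>4]\le1/16$. If $\E X>32\alpha^2$, then $\cD'$ would put mass at least $q(1/48-e^{-9n})>\eps$ at distance more than $\alpha$ from $V$. Hence $\err(V,\Sigma)\le32\alpha^2\le\eta$. \qed

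\subsection{Proving Lemma~\ref{lem:prior}}

Write $\Sigma=O\,\mathrm{diag}(e^{t_1},\dots,e^{t_n})\,O^*$ with $O$ unitary and $t$ in the chamber $\{t_1>\dots>t_n\}$. By Weyl's integration formula, our measure on $\cP$ is a constant multiple of $D(t)^2\,dt\,dO$, where
\[
D(t)=\prod_{i<j}2\sinh\frac{t_i-t_j}2=\det\big(e^{a_jt_i}\big)_{i,j},\qquad a_j=\frac{n+1}2-j .
\]
Expanding the determinant shows that $\Delta D=E_*D$, where $E_*=\sum_ja_j^2$.

\begin{claim}[Hardy Inequality]\label{clm:hardy}
Every compactly supported $C^1$ function $f$ on $\cP$ satisfies
\[
\int|\nabla f|^2\ \ge\ \int\Big(E_*+\frac14\sum_{i<n}\frac1{(t_i-t_{i+1})^2}\Big)f^2 .
\]
\end{claim}
\begin{proof}
Fix $O$. The directions $\partial_{t_i}$ are orthonormal, so $|\nabla f|\ge|\nabla_tf|$. Put $h=fD$. Then $|\nabla_th|^2=D^2|\nabla_tf|^2+\nabla_t(f^2D)\cdot\nabla_tD$. Since $D$ vanishes on the walls of the chamber, integration by parts gives
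\begin{equation}\label{eq:ground}
\int|\nabla_tf|^2D^2\,dt=\int\big(|\nabla_th|^2+E_*h^2\big)\,dt .
\end{equation}
As a function of $t_i$ alone, $h$ vanishes at $t_i=t_{i+1}$. The one-dimensional Hardy inequality therefore gives $\int(\partial_{t_i}h)^2dt\ge\frac14\int h^2(t_i-t_{i+1})^{-2}dt$. Sum over $i<n$ and integrate over $O$.
\end{proof}

Let $\Lambda=C_1R$ for a large constant $C_1$, and set $\mu=n^2/\Lambda^3$. For large $d$ we have $\mu n\ge4$.

\paragraph{The minimum energy.}
Split $[-2\Lambda,-\Lambda]$ into $n$ equal intervals. Let $h_i$ be a smooth bump supported inside the $i$-th interval from the right, with $\int h_i^2=1$ and $\int(h_i')^2\le Cn^2/\Lambda^2$. Let $f=\prod_ih_i(t_i)/D(t)$.

This function depends only on $t$, and unitary orbits are orthogonal to the directions $\partial_{t_i}$, so $|\nabla f|=|\nabla_tf|$. On its support, $W\le\mu n(16ne^{-\Lambda}+2\Lambda)\le3n^3/\Lambda^2$. After normalizing $f$, identity~\eqref{eq:ground} gives $E_0\le E_*+Cn^3/\Lambda^2$, with $C$ independent of $C_1$.

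\paragraph{The spectrum is spread out.}
Apply Claim~\ref{clm:hardy} to $\phi$. Since $W\ge0$ and $\cE(\phi)\le E_0+1$,
\[
\E_\phi\sum_{i<n}(t_i-t_{i+1})^{-2}\le Cn^3/\Lambda^2 .
\]
If $t_1-t_{n/2+1}\le R$, then by convexity the sum is at least $(n/2)^3/R^2$. By Markov's inequality this has probability at most $8C/C_1^2\le1/4$.

\paragraph{The trace is bounded.}
Apply~\eqref{eq:shift} with $f=\phi$ and $g=I/\sqrt2$. This gives
\[
1\ge\E_\phi[W(\Sigma)-W(\Sigma/2)]=\mu n\,(8\,\E_\phi\tr\Sigma-\log2).
\]
So $\E_\phi\tr\Sigma\le1/8$, and $\tr\Sigma>1/2$ has probability at most $1/4$.

Outside these two events, $\tr(2\Sigma)\le1$ and $2e^{t_{n/2+1}}\le2e^{t_1-R}\le e^{-R}$. Thus $2\Sigma$ is admissible. \qed

\subsection{Proving Lemma~\ref{lem:part}}

We first record a gradient bound. For every measurable $h$ with values in $[0,1]$, the function $\Sigma\mapsto\E_{S\sim\cD_\Sigma^m}h(S)$ is $C^1$ and
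\begin{equation}\label{eq:fisher}
\big|\nabla\,\E_{S\sim\cD_\Sigma^m}h(S)\big|\le\sqrt{qm}.
\end{equation}
Indeed, in the direction $\Sigma^{1/2}H\Sigma^{1/2}$, a sample $\Sigma^{1/2}z$ has score $z^*Hz-\tr H$, with mean $0$ and variance $\|H\|_F^2$. A zero sample has score $0$. Now apply Cauchy--Schwarz. The same bound holds for any sample size and any $q\le1$.

\paragraph{Cells.}
Fix a nondecreasing $C^1$ function $\chi$ with $\chi=0$ on $[0,0.6]$, $\chi=1$ on $[0.8,1]$ and $\chi'\le10$. For fixed coins $\omega$, let
\[
p_V(\Sigma)=\Pr_{S\sim\cD_\Sigma^m}[\cA(S;\omega)=V],\qquad F_V=\chi(p_V).
\]
The open sets $\{F_V>0\}$ are disjoint, so only countably many are nonempty.

Two runs agree with probability at most $\max_Vp_V(\Sigma)$. By replicability and Markov's inequality, $\Pr_\omega[\max_Vp_V(\Sigma)<0.8]\le5\rho$. Outside this event every $\nabla F_V(\Sigma)$ vanishes, and inside it at most one is nonzero. So~\eqref{eq:fisher} gives, for every $\Sigma$,
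\begin{equation}\label{eq:surface}
\E_\omega\sum_V|\nabla F_V(\Sigma)|\le50\rho\sqrt{qm}.
\end{equation}

\paragraph{Smoothing.}
Let $k=\lceil C_2(n+q\rho^2m)\rceil$ for a large constant $C_2$. Let $\hS=\Sigma^{1/2}GG^*\Sigma^{1/2}/k$ be the empirical covariance of $k$ samples from $\cN_\Sigma$, and let $\hS'$ be an independent copy. By (G1), $\Sigma/2\preceq\hS\preceq2\Sigma$ with probability at least $0.99$.

Moving $G$ in a direction $H$ moves $\hS$ at speed
\[
\big\|(GG^*)^{-1/2}(HG^*+GH^*)(GG^*)^{-1/2}\big\|_F\le2\|H\|_F/s_{\min}(G).
\]
Combining (G2), inequality~\eqref{eq:surface} at the point $\hS$, and (G1), we get
\begin{equation}\label{eq:noise}
\E\sum_V|F_V(\hS)-F_V(\hS')|\le C\rho\sqrt{qm/k}\le0.01 .
\end{equation}

For $\dim_\R V\le n$, define $\bar F_V(\Sigma)=\E_{\hS}\big[F_V(\hS)\,\mathbf 1\{\err(V,\hS)\le4\eta\}\big]$, and set
\[
u_V=\sin\Big(\frac\pi2\chi(\bar F_V)\Big),\qquad u_\bot=\cos\Big(\frac\pi2\sum_V\chi(\bar F_V)\Big).
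\]
We have $\sum_V\bar F_V\le1$. Also $|\nabla\bar F_V|\le\sqrt k$, by~\eqref{eq:fisher} for $k$ Gaussian samples. So the sets $\{\bar F_V\ge0.6\}$ are at pairwise distance at least $0.2/\sqrt k$. This gives local finiteness and item~1, with gradient bound $(5\pi)^2k$.

If $\bar F_V(\Sigma)>0.6$, then some $\hS\succeq\Sigma/2$ has $\err(V,\hS)\le4\eta$. This gives item~2.

\paragraph{Choosing the coins.}
Fix $\Sigma$ with $2\Sigma$ admissible. Draw $\omega$, $\hS$ and $S\sim\cD_{\hS}^m$, and let $V=\cA(S;\omega)$.
\begin{itemize}
\item If $\Sigma/2\preceq\hS\preceq2\Sigma$, then $\hS$ is admissible. By Lemma~\ref{lem:red}, with probability at least $0.79$ we have $\dim_\R V\le n$ and $\err(V,\Sigma)\le2\eta$.
\item Replicability gives $\E[1-p_V(\hS)]\le\rho$. So $F_V(\hS)=1$ except with probability $5\rho\le0.05$.
\item By~\eqref{eq:noise} and Markov's inequality, the probability that $F_V(\hS)=1$ while $\E_{\hS'}F_V(\hS')<0.9$ is at most $0.1$.
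\end{itemize}
Thus, with probability at least $1/2$ over $\omega$, some $V$ of dimension at most $n$ has $\err(V,\Sigma)\le2\eta$ and $\E_{\hS'}F_V(\hS')\ge0.9$. This $V$ has $\bar F_V(\Sigma)\ge0.89$, and so $u_V(\Sigma)=1$. Averaging over the prior and using Lemma~\ref{lem:prior}, some $\omega$ satisfies item~3. \qed

\section{Proof of Lemma~\ref{lem:insens}}\label{app:insens}

Call a run of \texttt{SoftPeel} \emph{regular} if the following hold.
\begin{itemize}
\item[(R1)] There are at most $T^{J+2}$ rounds after the $2b$ warm-up rounds.
\item[(R2)] In every round, all indices with $s_i\ge3$ are halved, and no index with $s_i\le1$ is halved.
\item[(R3)] Whenever a level $j\ge1$ is drawn, including the final level $J+1$, we have $\psi_i\le6\theta_j$ for all $i$.
\end{itemize}

\begin{claim}\label{clm:regular}
Until (R2) fails, every $\ell_i$ is at most $6\theta$, and every index has been halved at most $2b$ times. A run is regular with probability at least $1-\delta$.
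\end{claim}
\begin{proof}
Initially $\ell_i\le1/(\lambda2^b)\le\theta$. In one round, $\Sigma+\lambda r$ shrinks by at most a factor of $2$. So the leverage of a halved index does not increase. Any other index had $\ell_i<3\theta$, and its leverage at most doubles.

A halved index has $s_i>1$, and hence $\ell_i>\theta_J$. By~\eqref{eq:params}, its weight before the halving is $w_i\ge\ell_i\lambda r>2^{-2b}$. This bounds the number of halvings.

The expected number of rounds after the warm-up is $T^{J+1}$, so (R1) fails with probability at most $1/T$. Within the rounds allowed by (R1), (R2) fails with probability at most $2NT^{J+2}e^{-\kappa}\le1/T$.

For (R3), consider a round after the warm-up. Let $j^*$ be the least $j\le J$ with $\max_i\psi_i>3\theta_j$. Then (R3) fails in this round exactly when $j^*$ exists and the level exceeds it. Call the round \emph{critical} if $j^*$ exists and the level is at least $j^*$. Given the past and that the round is critical, (R3) fails with probability $1/T$. Otherwise the level is $j^*$, and (R2) forces a halving. So at most $2bN+1$ critical rounds occur up to the first failure. The total failure probability is at most $(2bN+3)/T\le\delta$.
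\end{proof}

Fix the index $k$. Put $\Sigma^-=\Sigma-y_ky_k^\top$, $P_i=y_k^\top R_1y_i$ and $Q_i=y_k^\top R_2y_i$. For $i\ne k$, a superscript $-$ marks a quantity computed with $\Sigma^-$ in place of $\Sigma$. Let $\Delta_i=z_i-z_i^-$.

\begin{claim}\label{clm:charge}
Suppose a level $j\le J$ has been chosen and neither (R2) nor (R3) has failed so far. Then $|\Delta_i|\le1/4$ for all $i\ne k$. In a regular run, the sum of $\Delta_i^2$ over all halvings of indices $i\ne k$ is at most $1$.
\end{claim}
\begin{proof}
All leverages are at most $6\theta$ and all influences are at most $6\theta_j$; for $j=0$ this follows from $\psi_i\le\ell_i$. By Cauchy--Schwarz, $|P_i|,|Q_i|\le6\theta\le1/2$ and $|P_i-Q_i|\le6\theta_j$ for every $i$, including $k$. The Sherman--Morrison formula gives
\[
\ell_i^--\ell_i=\frac{P_i^2}{1-P_k},\qquad \psi_i^--\psi_i=\frac{P_i^2}{1-P_k}-\frac{Q_i^2}{1-Q_k}.
\]
Let $a_i=\max\{|P_i|,|Q_i|\}$. For $|a|,t\le1/2$, the partial derivatives of $a^2/(1-t)$ are bounded by $4|a|$ and $2|a|$. Hence $|\psi_i^--\psi_i|\le36\theta_ja_i$ and $|\ell_i^--\ell_i|\le12\theta a_i$. It follows that
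\begin{equation}\label{eq:delta}
|\Delta_i|\le36\kappa a_i\le216\kappa\theta\le1/4 .
\end{equation}

Next we sum $P_i^2$ over halvings. A warm-up round contributes at most $\sum_iP_i^2=y_k^\top R_1\Sigma R_1y_k\le6\theta$. Now consider a later round that halves the set $H$ and changes $R_1$ to $R_1'$. Using $(A-E)^{-1}\succeq A^{-1}+A^{-1}EA^{-1}$ for $0\preceq E\prec A$, we get
\[
\frac12\sum_{i\in H}P_i^2\ \le\ y_k^\top(R_1'-R_1)y_k ,
\]
where $y_k$ is taken at the start of the round.

Group these rounds by the value of $w_k$ at their start. There are at most $2b+1$ groups. Within a group the right side telescopes to at most $12\theta$, because the leverage of $k$ after the group is at most $6\theta$ and its weight has dropped by at most half. So the sum of $P_i^2$ over all halvings is at most $12\theta b+24\theta(2b+1)\le84\theta b$.

The same argument applies to $Q_i^2$, since $R_2\preceq R_1$. By~\eqref{eq:delta} and~\eqref{eq:params}, the sum of $\Delta_i^2$ is at most $168\cdot36^2\kappa^2\theta b=O(1/K)$, which is at most $1$ for large $K$.
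\end{proof}

Let $\Gamma_\Sigma$ be the Gaussian density of $Y$ given the final matrix $\Sigma$.

\begin{claim}\label{clm:kernel}
At the end of a regular run, $\int\Gamma_\Sigma^2/\Gamma_{\Sigma^-}\le2$.
\end{claim}
\begin{proof}
By (R3), $\psi_i\le3\theta_J$ for all $i$. Write $y=y_k$ and follow the path $\Sigma_t=\Sigma^-+t\,yy^\top$ for $t\in[0,1]$. The Gaussian $\Gamma_{\Sigma_t}$ has mean $M$ and covariance $\cC=\xi I+B\otimes B$, both evaluated at $\Sigma_t$. Define
\[
f(s)=\frac1{s+\lambda r}-\frac1{s+r/\lambda},\qquad n=3N\theta_J+1=O(dL/b).
\]
At $t=1$ we have $\tr\Sigma f(\Sigma)=\sum_i\psi_i\le n-1$. The function $sf(s)$ is a difference of two increasing functions with values in $[0,1]$. By eigenvalue interlacing, $\tr\Sigma_tf(\Sigma_t)\le n$ for all $t$.

Fix $t$ and work in an eigenbasis of $\Sigma_t$, with eigenvalues $\sigma_a$. Then $M$ and $B$ are diagonal, with $B_a=r\sigma_a/(\sigma_a+r)^2\le1/4$. Differentiating in $t$ gives $\dot M=-vv^\top$ for $v=\sqrt r\,(\Sigma_t+r)^{-1}y$. Consequently $|\dot B_{aa'}|=|v_av_{a'}(1-M_a-M_{a'})|\le|v_av_{a'}|$.

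The choice of $\xi$ gives the identity
\[
\frac{r}{\xi(s+r)^2+rs}=\frac{1-\lambda}{1+\lambda}\,f(s).
\]
Therefore
\[
\sum_a\frac{B_a}{\xi+B_a}\le n,\qquad \tau(t):=\sum_a\frac{v_a^2}{\xi+B_a}\le y^\top f(\Sigma_t)\,y .
\]
Since $\xi\le1/2$, the eigenvalues of $\cC$ satisfy $\xi+B_aB_c\ge(\xi+B_a)(\xi+B_c)$. It follows that $\|\cC^{-1/2}\dot M\|_F\le\tau$, and that
\[
\big\|\cC^{-1/2}(\dot B\otimes B)\cC^{-1/2}\big\|_F^2
=\sum_{a,a',c}\frac{\dot B_{aa'}^2B_c^2}{(\xi+B_aB_c)(\xi+B_{a'}B_c)}
\le\tau^2\sum_c\Big(\frac{B_c}{\xi+B_c}\Big)^2\le n\tau^2 .
\]
Hence $\|\cC^{-1/2}\dot\cC\,\cC^{-1/2}\|_F\le2\sqrt n\,\tau$.

By the matrix determinant lemma, $\int_0^1\tau\,dt\le\log\frac{1-Q_k}{1-P_k}\le2\psi_k\le6\theta/b$. So both normalized speeds integrate to at most $12\sqrt n\,\theta/b=O(1/K)$, which is at most $0.1$ for large $K$. In particular, $e^{-0.1}\cC_0\preceq\cC_t\preceq e^{0.1}\cC_0$ along the path.

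In affine coordinates where $\Gamma_{\Sigma^-}$ is standard, $\Gamma_\Sigma$ therefore has a mean $\beta$ and a covariance $I+\mathrm{diag}(\gamma)$ with $\|\beta\|_2,\|\gamma\|_2\le0.1e^{0.1}$. A Gaussian integral gives
\[
\int\frac{\Gamma_\Sigma^2}{\Gamma_{\Sigma^-}}=\prod_a(1-\gamma_a^2)^{-1/2}\exp\Big(\frac{\beta_a^2}{1-\gamma_a}\Big)\le2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:insens}]
Define a reference process in which index $k$ follows its usual rule, while all other indices and the final Gaussian use $\Sigma^-$. Its output has density $\nu_0$. Levels and the coins of index $k$ have the same conditional laws in both processes.

Consider the coin of an index $i\ne k$. Let its halving probability be $p$ in the real process and $p_0$ in the reference process. Then $p-p_0=p(1-p_0)(1-e^{-\Delta_i})$. For $|\Delta_i|\le1/4$ we have $(1-e^{-\Delta_i})^2\le1-e^{-2\Delta_i^2}$, so
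\[
\frac{p^2}{p_0}+\frac{(1-p)^2}{1-p_0}=1+\frac{(p-p_0)^2}{p_0(1-p_0)}\le1+\frac{p^2}{p_0}\big(1-e^{-2\Delta_i^2}\big).
\]
Thus the likelihood ratio of this coin, multiplied by $e^{-2\Delta_i^2}$ if it halves, has mean at most $1$ in the real process.

Multiply these factors over all coins so far, and set the product to $0$ once regularity fails. Coins within a round are conditionally independent, so by Claim~\ref{clm:charge} this is a nonnegative supermartingale starting at $1$. Let $\mathcal L$ be the likelihood ratio of the whole trajectory. The second part of Claim~\ref{clm:charge} gives $\E[\mathcal L\,\mathbf 1_{\mathrm{regular}}]\le e^2$. By Claim~\ref{clm:kernel}, appending $Y$ to the trajectory raises this bound to at most $2e^2<15$.

Let $\nu'$ be the contribution of regular runs to $\nu$. Summing over trajectories and applying Cauchy--Schwarz gives $\int(\nu')^2/\nu_0\le15$. The remainder has mass at most $\delta$ by Claim~\ref{clm:regular}.
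\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\subsection{Proving Lemma~\ref{lem:acc}}

\paragraph{Most weights stay large.}
Consider a regular run, and define
\[
\Phi=\log\det\Big(I+\frac{\Sigma}{\lambda r}\Big),\qquad \Psi=\Phi-\log\det\Big(I+\frac{\lambda\Sigma}r\Big)\in[0,12dL].
\]
Both are traces of concave functions of $\Sigma$, with gradients $R_1$ and $R_1-R_2$. So halving a set $H$ lowers $\Phi$ by at least $\frac12\sum_{i\in H}\ell_i$, and lowers $\Psi$ by at least $\frac12\sum_{i\in H}\psi_i$.

Initially $\Phi\le1$, and each of the $2b$ halvings of $r$ adds at most $d\log2$. Hence at most $4bd/\theta$ halvings have $\ell_i>\theta$. All other halvings occur after the warm-up and have $\psi_i>\theta/(2b)$, so there are at most $48bdL/\theta$ of them. Therefore at most $104dL/\theta\le0.052N$ indices are halved more than $b/2$ times. Call the other indices \emph{heavy}. At the end, a heavy index satisfies $x_i^\top Mx_i\le r/w_i\le2^{-b/2}$.

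\paragraph{Generalization.}
We use sample compression~\cite{LW}. Among the heavy points, choose a basis $(x_i)_{i\in I}$ of their span with maximum volume. By Cramer's rule, all heavy points lie in
\[
Z_I=\Big\{\sum_{i\in I}c_ix_i:\ |c_i|\le1\Big\}.
\]
Every $x\in Z_I$ has $x^\top Mx\le d^22^{-b/2}\le\lambda$.

There are at most $(N+1)^d$ index sets of size at most $d$. Apply Hoeffding's inequality to the samples outside each one. Except with probability $(N+1)^de^{-(N-d)/200}\le e^{-d}$, the complement of $Z_I$ has mass at most $0.06+0.05<1/8$ under $\frac12\cD+\frac12\delta_0$. Its mass under $\cD$ is then at most $1/4$.

\paragraph{The output subspace.}
Assume $\|G_1\|,\|G_2\|\le3\sqrt d$, so that $\|Y\|\le\sqrt d$. If $\|v\|\le1$ and $v^\top Bv\le\lambda$, then $(Y-M)v$ and $(Y-M)^\top v$ have norm at most $6\sqrt{d\lambda}$. Put $\zeta=7\sqrt{d\lambda}$.

Let $x\in Z_I$ with $\|x\|\le1$. Since $B\preceq M$ and $M^2\preceq M$, we get $\|Yx\|\le\zeta$. Hence $\dist(x,V)\le2\zeta\le e^{-L}$.

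Now let $u\perp U$ be a unit vector. Then $u^\top(I-M)u\le u^\top\Sigma u/r\le N2^{-b}\le\lambda$. Since $B\preceq I-M$, both $Yu$ and $Y^\top u$ are within $\zeta$ of $u$. So $\|(I-Y^\top Y)u\|\le(\sqrt d+1)\zeta$. On its invariant subspace $V$, the matrix $I-Y^\top Y$ has eigenvalues at least $3/4$. Thus $\|\Pi_Vu\|\le2\sqrt d\,\zeta\le e^{-L}$.

The total failure probability is at most $\delta+e^{-d}+2e^{-d/2}\le1/d$. \qed

\subsection{From Insensitivity to Replicability}

\begin{claim}\label{clm:base}
For every $\rho'\in[e^{-L},1]$, there is a $\rho'$-replicable algorithm that uses $O(N^2/\rho'^2)$ samples from $\cD$ and has the guarantee of Lemma~\ref{lem:acc}.
\end{claim}
\begin{proof}
Split the sample $S$ into $N$ blocks of size $h=\lceil400N/\rho'^2\rceil$. From each block, independently take $0$ with probability $1/2$, and a uniform element otherwise. Run \texttt{SoftPeel} on the result, and let $\nu_S$ be the density of its output. For $S\sim\cD^{Nh}$, its input is distributed as in Lemma~\ref{lem:acc}.

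Fix a sample position $i$, which is chosen with probability $p=1/(2h)$. Condition on the choices in the other blocks. Let $\nu=\nu'+\nu''$ and $\nu_0$ be the densities from Lemma~\ref{lem:insens} when this block supplies the $i$-th sample and $0$, respectively.

The conditional output density on $S^i$ is some $\bar\nu\ge\nu_0/2$, and on $S$ it is $\bar\nu+p(\nu-\nu_0)$. Compare both with the nonnegative function $\bar\nu+p(\nu'-\nu_0)$. Using $(\sqrt s-\sqrt t)^2\le\min\{|s-t|,(s-t)^2/t\}$, we get
\[
\Big\|\sqrt{\bar\nu+p(\nu-\nu_0)}-\sqrt{\bar\nu}\Big\|_2^2\le2p\delta+2p^2\int\frac{(\nu'-\nu_0)^2}{\nu_0/2}\le2p\delta+64p^2 .
\]
Squared Hellinger distance is jointly convex, so the bound also holds without the conditioning. Summing over the $Nh$ positions gives $N\delta+16N/h\le\rho'^2/9$, by~\eqref{eq:params}. Apply Lemma~\ref{lem:cs} and output $V(Y)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
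Put $\beta=e^{-L}$ and $t=\lceil\log_2(1/\eps)\rceil$. We compute subspaces $V_0,\dots,V_{t-1}$ in turn, each from fresh samples and coins.

Let $X_j$ be the set of points at distance more than $\beta$ from each of $V_0,\dots,V_{j-1}$. Define $\cD_j$ by drawing $2^j$ samples from $\cD$ and returning the first one in $X_j$, or $0$ if there is none. Obtain $V_j$ by applying Claim~\ref{clm:base} to $\cD_j$ with parameter $\rho_j=2^{-(t-j)/4}\rho/6\ge e^{-L}$. Output the span $V$ of the eigenvectors of $A=\sum_j\Pi_{V_j}$ with eigenvalue above $\beta$.

\paragraph{Replicability and sample size.}
While two executions agree, they use the same $\cD_j$. So they disagree with probability at most $\sum_j\rho_j\le\rho$. The number of samples is
\[
O\Big(\sum_{j<t}\frac{2^jN^2}{\rho_j^2}\Big)=O\Big(\frac{N^2}{\eps\rho^2}\Big)=O\Big(\frac{d^3L^{10}}{b^3\eps\rho^2}\Big).
\]

\paragraph{Coverage.}
If $\cD$ is $b$-close to $U$, then so is every $\cD_j$. Hence all calls succeed with probability at least $1-t/d\ge0.9$.

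On this event, $\cD(X_j)\le2^{-j}$ by induction. Indeed, the induction hypothesis gives
\[
\frac14\ \ge\ \cD_j(X_{j+1})\ \ge\ \cD(X_{j+1})\sum_{i=0}^{2^j-1}(1-i2^{-j})\ \ge\ 2^{j-1}\cD(X_{j+1}).
\]
Moreover, $\|\Pi_{V^\perp}\Pi_{V_j}\|^2\le\|\Pi_{V^\perp}A\,\Pi_{V^\perp}\|\le\beta$. So every point of the unit ball outside $X_t$ is within $\beta+\sqrt\beta\le\alpha$ of $V$, and $\cD(X_t)\le\eps$.

\paragraph{Dimension.}
For a unit vector $u\perp U$, we have $\beta\|\Pi_Vu\|^2\le u^\top Au\le t\beta^2$. Thus $\|\Pi_{U^\perp}\Pi_V\|\le\sqrt{t\beta}\le\alpha$, so every unit vector of $V$ is within $\alpha$ of $U$. Since $\alpha<1$, the projection $\Pi_U$ is injective on $V$, and $\dim V\le\dim U$.
\end{proof}

\end{document}
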